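# SPSA with heavy-tailed observations: the optimal accuracy of estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $f(x)=\mathrm E F(x,w)$ in fixed dimension from observations $F(x_n,w_n)+v_n$, each with a fresh $w_n$. The function $f$ is strongly convex or satisfies the Lyapunov condition of Vakhitov and Granichin. The functions $F(\cdot,w)$ have Lipschitz gradients with a square-integrable constant. Their values and gradients at the minimum point need only moments of order $\rho\in(1,2]$. The noise $v_n$ has bounded $\rho$-th moments and is independent of the current trial perturbation, but may be biased and serially dependent. We give a one-measurement simultaneous perturbation stochastic approximation (SPSA) algorithm with root-mean-square error $O(n^{-(\rho-1)/\rho^2})$. No procedure has a better worst-case order, even when $v_n\equiv0$. For $\rho<2$ this improves the rate $n^{-(\rho-1)/(2\rho)}$ given by the usual analysis of clipped observations. If the functions $F(\cdot,w)$ also have smoothness of order $s\ge2$, the optimal rate is $n^{-\kappa}$ with $1/\kappa=\rho/(\rho-1)+\rho/(s-1)$.

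**Key–Words:** Stochastic approximation, Simultaneous perturbation, Heavy tails, Almost arbitrary noise, Minimax rate

## 1 Introduction

A controller often has to be tuned from measurements of its cost alone. Each measurement is affected by the internal randomness $w_n$ of the plant, which cannot be replayed, and by an external noise $v_n$, whose statistics are unknown. SPSA methods [2, 3, 4] handle this situation by adding a random trial perturbation to the current estimate. Because the experimenter generates the perturbation, the external noise can be almost arbitrary [2, 5].

With finite variances, the accuracy of these methods is well understood. For strongly convex functions of smoothness $s$, Polyak and Tsybakov [3] found the optimal error $n^{-(s-1)/(2s)}$. Non-centered noise and the dependence on dimension are treated in [6, 7].

Vakhitov and Granichin [1] proved convergence when only moments of order $\rho\in(1,2]$ exist. With steps $\alpha_n$ and perturbation sizes $\beta_n$, their recursion for the $\rho$-th moment of the error has a free term of order $\alpha_n\beta_n+(\alpha_n/\beta_n)^\rho$. Taking $\alpha_n\asymp1/n$ and the best $\beta_n$ gives the error $n^{-(\rho-1)/(\rho(\rho+1))}$.

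Later gradient-free methods for heavy tails mostly evaluate the same sample function at two points [8, 9], or assume symmetric noise [10]. Neither possibility is available in the model of [1]. The closest recent result we know is Theorem 4 of Obozov, Dvinskikh and Gasnikov [11]. It uses clipped one-point observations of a convex function and gives an error $n^{-(\rho-1)/\rho}$ in function value, up to logarithms. This power is sharp in their model, where $F(\cdot,w)$ has no regularity. Under strong convexity it corresponds to a distance $n^{-(\rho-1)/(2\rho)}$ from the minimum point.

We show that this rate can be exceeded when the sample functions are smooth, as assumed in [1], and the external noise is independent of the current perturbation. The optimal exponent is then $(\rho-1)/\rho^2$. For $\rho=3/2$, the number of observations sufficient for accuracy $\varepsilon$ has order $\varepsilon^{-7.5}$ by [1], about $\varepsilon^{-6}$ by [11], and $\varepsilon^{-4.5}$ here. To our knowledge both our upper and our lower bound are new for $\rho<2$.

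The algorithm splits an observation into layers by magnitude and probes the rare, large layers with larger perturbations. The lower bound hides a shift of the minimum in a mixture of rare, steep affine functions. Several ingredients are borrowed: kernels [3], smooth truncation [12], random selection of one term of a telescoping sum [13], and the description of random lines by the Radon transform [14].

## 2 Problem statement and the multilevel SPSA algorithm

Let $F(x,w)$ be a measurable real function, differentiable in $x\in\mathbb R^q$. At time $n=1,2,\dots$ the experimenter selects $x_n$ and observes

$$y_n=F(x_n,w_n)+v_n. \tag{1}$$

The random vectors $w_n$ have a common unknown law $\mathrm P_w$.

**Problem.** Estimate the minimum point $\theta$ of $f(x)=\int F(x,w)\,\mathrm P_w(dw)$ with the best possible order of error.

Fix $\rho\in(1,2]$ and $s\ge2$, and put $\ell=\lceil s\rceil-1$. The case studied in [1] is $s=2$. Define

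$$\frac1\kappa=\frac{\rho}{\rho-1}+\frac{\rho}{s-1},\qquad \varepsilon_n=n^{-\kappa},\qquad \beta_n=\varepsilon_n^{1/(s-1)}. \tag{2}$$

At time $n$ there are levels $j=0,\dots,J_n$, where $J_n=\lfloor\log_2(1/\beta_n)\rfloor$. Each level has a radius, a threshold and a probability:

$$h_{n,j}=2^j\beta_n,\qquad \tau_{n,j}=n^{1/\rho}h_{n,j}^2,\qquad p_{n,j}=\frac{2^{-(\rho-1)j}}{\sum_{i=0}^{J_n}2^{-(\rho-1)i}}. \tag{3}$$

Let $\psi$ be the odd function with $\psi'(y)=\min\{1,(2-|y|)_+\}$, and write $\psi_\tau(y)=\tau\psi(y/\tau)$. The layers are

$$D_{n,0}=\psi_{\tau_{n,0}},\qquad D_{n,j}=\psi_{\tau_{n,j}}-\psi_{\tau_{n,j-1}}\quad(j\ge1). \tag{4}$$

At step $n$, draw a level $j_n$ with probabilities $p_{n,j}$. Independently draw a perturbation $\Delta_n$ distributed as a fixed random vector $\Delta$. Starting from a fixed $\hat\theta_0\in\Theta_0$, set

$$\begin{cases}x_n=\hat\theta_{n-1}+h_{n,j_n}\Delta_n,\\[1mm] g_n=\mathcal K(\Delta_n)\,\dfrac{D_{n,j_n}(y_n)}{p_{n,j_n}h_{n,j_n}},\\[2mm] \hat\theta_n=\mathcal P_{\Theta_n}\big(\hat\theta_{n-1}-\frac{\alpha}{n}g_n\big).\end{cases} \tag{5}$$

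Here $\mathcal P_{\Theta_n}$ is the Euclidean projection onto a box $\Theta_n$, that is, a product of closed intervals. The perturbation and the kernel $\mathcal K:\mathbb R^q\to\mathbb R^q$ satisfy

$$\|\Delta\|,\ \|\mathcal K(\Delta)\|\le\bar K,\qquad \mathrm E\{\mathcal K(\Delta)P(\Delta)\}=\nabla P(0) \tag{6}$$

for every polynomial $P$ of degree at most $\ell$.

For $s\le3$, independent random signs and $\mathcal K(\Delta)=\Delta$ satisfy (6). For general $s$, take $\Delta$ uniform on $[-1,1]^q$. Let $\mathcal K^{(i)}$ represent the functional $P\mapsto\partial_iP(0)$ in the $L^2$ inner product on these polynomials.

## 3 Main conditions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and scalar product, and $\|\cdot\|_r$ for the $l_r$ norm. Let $\{\mathcal F_n\}$ be a filtration such that all random quantities of the first $n$ steps are $\mathcal F_n$-measurable.

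**(A)** The function $f$ has a minimum point $\theta$. For some $r\in(1,2]$ and $\mu>0$, the function $V(x)=\|x-\theta\|_r^r$ satisfies
$$(\nabla V(x),\nabla f(x))\ge\mu V(x),\qquad x\in\mathbb R^q.$$

**(B)** Each $F(\cdot,w)$ is $\ell$ times differentiable. If $T_{x,w}$ is its Taylor polynomial of degree $\ell$ at $x$, then for all $x,u$
$$\|\nabla_xF(x+u,w)-\nabla_xF(x,w)\|\le M(w)\|u\|,$$
$$|F(x+u,w)-T_{x,w}(u)|\le M(w)\|u\|^s,$$
where $\mathrm E\,M(w)^2\le M^2$.

**(C)** $\mathrm E|F(\theta,w)|^\rho+\mathrm E\|\nabla_xF(\theta,w)\|^\rho\le\sigma^\rho$.

**(D)** The boxes are non-random, $\Theta_n\subset\{x:\|x\|\le R\ln(n+2)\}$, and $\theta\in\Theta_n$ for $n\ge n_0$.

**(E)** The vector $w_n$ is independent of $\mathcal F_{n-1}$. The noise is $v_n=v_n'+v_n''$, where
$$\mathrm E|v_n'|^\rho\le\sigma^\rho,\qquad |v_n''|\le\sigma\beta_n^s.$$
The pair $(j_n,\Delta_n)$ is independent of the $\sigma$-algebra $\mathcal G_n$ generated by $\mathcal F_{n-1}$, $w_n$ and $v_n'$.

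Condition (A) with $r=\rho$ is that of [1], and with $r=2$ it follows from strong convexity. For $s=2$, the second inequality in (B) follows from the first, and [1] requires $M(w)$ to be constant. The two moments in (C) are those entering the one-measurement bound of [1].

By (B), (C) and dominated convergence, $\nabla f=\mathrm E\nabla_xF$, and this gradient is $M$-Lipschitz. Cubes of logarithmically growing size satisfy (D) without prior knowledge of $\theta$.

In (E), the noise $v_n'$ may depend in any way on the past and on $w_n$. In particular, it may be any unknown bounded deterministic sequence. The noise condition of [1] restricts only a correlation, so it also admits the following case, which (E) does not cover.

**(E′)** The vector $w_n$ is independent of $\mathcal F_{n-1}$, the current randomization is independent of $(\mathcal F_{n-1},w_n)$, and
$$\mathrm E\{v_n\mid\mathcal F_{n-1},x_n\}=0,\qquad \mathrm E\{|v_n|^\rho\mid\mathcal F_{n-1},x_n\}\le\sigma^\rho.$$

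Proposition 3 shows that the faster rate is impossible under (E′) when $\rho<2$.

## 4 Rate of convergence of the estimates

**Theorem 1.** *Let $\rho\in(1,2]$ and $s\ge2$. Assume (A)–(E), (6) and $\alpha\mu\ge6$. There is a constant $C$, depending only on $q,\rho,s,r,\mu,M,\sigma,\bar K,\alpha,R,n_0$, such that the estimates (5) satisfy the following for all $n\ge1$ and $t>0$:*

1) $\mathrm E\|\hat\theta_n-\theta\|^2\le Cn^{-2\kappa}$;

2) $\mathrm P\{\sup_{k\ge n}\|\hat\theta_k-\theta\|>t\}\le Cn^{-2\kappa}t^{-2}$, *and hence $\hat\theta_n\to\theta$ almost surely;*

3) *if also $\mathrm E\{|v_k'|^\rho\mid\mathcal F_{k-1}\}\le\sigma^\rho$ almost surely for every $k$, then*
$$\mathrm P\{\|\hat\theta_n-\theta\|>t\,n^{-\kappa}\}\le Ce^{-t}.$$

*For $s=2$ the exponent is $\kappa=(\rho-1)/\rho^2$.*

A *procedure* is any sequential, possibly randomized, rule that chooses $x_1,\dots,x_n$ anywhere in $\mathbb R^q$ and returns an estimate $\check\theta_n$.

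**Theorem 2.** *Let $q\ge1$, $\rho\in(1,2]$, $s\ge2$, $\mu,\sigma>0$ and $M\ge3\mu$. There is $c_0>0$ such that for every $n$ one can find a function $F$ and two laws $\mathrm P_w^\pm$ with these properties:*

1) *both problems satisfy (A)–(C), for every $r\in(1,2]$ and with $M(w)\equiv M$; their minimum points satisfy $\|\theta^\pm\|\le1$; and every $F(\cdot,w)$ is strongly convex;*

2) *for independent $w_1,\dots,w_n$ and $v_k\equiv0$, every procedure, even one that knows $F$, satisfies*
$$\max_\pm\mathrm P^\pm\{\|\check\theta_n-\theta^\pm\|\ge c_0n^{-\kappa}\}\ge\tfrac14.$$

For comparison with (E′), put
$$\kappa_0=\frac{\rho-1}{\rho}\cdot\frac{s-1}{s}.$$
Then $\kappa_0\le\kappa$, with equality only for $\rho=2$.

**Proposition 3.** 1) *For $M\ge3\mu$, the lower bound of Theorem 2 holds with $\kappa_0$ in place of $\kappa$ if noise satisfying (E′) is allowed.*

2) *Assume (A)–(D), (6) and $\alpha\mu\ge6$. A single procedure with two measurements per step has mean-square error $O(n^{-2\kappa})$ under the noise assumptions of Theorem 1, part 3, and $O(n^{-2\kappa_0}\ln^2n)$ under (E′). The noise assumptions apply to each measurement relative to everything preceding it.*

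The proofs are given in Sections 5–7.

**Note 1.** Theorem 1 improves the exponent of [1]. It also bounds the second moment of the error, and under part 3 all moments, although the observations may have infinite variance. Smoothness gives $\mathrm Ef(\hat\theta_n)-f(\theta)=O(n^{-2\kappa})$.

**Note 2.** The algorithm uses $\rho$, $s$ and a lower bound for $\mu$. It does not use $M$ or $\sigma$. Optimality concerns the order in $n$; we do not optimize the dependence on $q$ or on the other constants.

**Note 3.** For its two-measurement algorithms, [1] assumes a moment bound on $F(x,w')-F(x,w'')$ that is uniform over $x\in\mathbb R^q$. This defines a smaller class of functions. Theorem 1 applies to it, but Theorem 2 makes no claim about it.

**Note 4.** Part 1 of Proposition 3 is a routine combination of the lower-bound arguments in [3] and [15], included for comparison. Part 2 shows that one need not know in advance which of its two noise models holds.

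## 5 Proof of Theorem 1

The constant $C$ may change from line to line. Write
$$\mathrm E_n\{\cdot\}=\mathrm E\{\cdot\mid\mathcal F_{n-1}\},\qquad e_n=\|\hat\theta_n-\theta\|.$$
By (D), $e_n\le C\ln(n+2)$.

We omit the index $n$ from the parameters (2)–(4) and put $\Gamma=n^{1/\rho}\beta=\varepsilon^{-1/(\rho-1)}$. Direct substitution gives

$$\frac{\tau_j}{h_j}=2^j\Gamma,\qquad \tau_0=\Gamma\beta\ge1,\qquad n\varepsilon=\Gamma\beta^{-\rho},\qquad n\varepsilon^2=\frac{\tau_0^{2-\rho}}{\beta^2}. \tag{7}$$

Also $\varepsilon\le\beta\le h_j\le1$ and $\tau_J\ge n^{1/\rho}/4$. We will need

$$h_j^{s-1}\tau_j^{-\rho/2}\le\varepsilon\,2^{-j/2},\qquad 0\le j\le J. \tag{8}$$

The logarithms of both sides of (8) are affine in the real variable $j\in[0,\log_2(1/\beta)]$, so it suffices to check the endpoints. At $j=0$, (8) follows from $\tau_0\ge1$. At the other endpoint it reads $n\varepsilon^2\beta\ge1$, which holds because $n\varepsilon^2\beta=\Gamma^{2-\rho}\beta^{1-\rho}$.

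**Lemma 1.** *Put $b_n=\mathrm E_ng_n-\nabla f(\hat\theta_{n-1})$ and $\zeta_n=1+\mathrm E_n|v_n'|^\rho$. Then*

$$\|g_n\|\le Cn\varepsilon_n,\qquad \|b_n\|^2+\frac1n\mathrm E_n\|g_n\|^2\le C\varepsilon_n^2(\zeta_n+e_{n-1}^8). \tag{9}$$

*Proof.* By (4), $0\le D_j'\le1$ and $|D_j(y)|\le\min\{|y|,2\tau_j\}$. The derivative $D_j'$ is $5/\tau_j$-Lipschitz. For $j\ge1$ it vanishes on $[-\tau_j/4,\tau_j/4]$. Since $1/p_j\le C2^{(\rho-1)j}$, (7) gives
$$\|g_n\|\le C\Gamma2^{\rho J}\le Cn\varepsilon.$$

Set $A=1+e_{n-1}$ and define the $\mathcal G_n$-measurable quantities
$$Y(u)=F(\hat\theta_{n-1}+u,w_n)+v_n',\qquad G=\nabla Y(0),\qquad L=M(w_n),$$
$$\bar Y=1+\sigma+\max_{\|u\|\le\bar K}|Y(u)|.$$
Let $m=\mathrm E_n\bar Y^\rho$. Expanding $F(\cdot,w_n)$ at $\theta$ and using (B), (C) and (E), we get
$$1\le m\le C(\zeta_n+A^4),\qquad \mathrm E_n(\|G\|+L)^\rho\le CA^\rho,\qquad \mathrm E_nG=\nabla f(\hat\theta_{n-1}).$$

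*Second moment.* We have $|y_n|\le\bar Y$, so $D_j(y_n)^2\le(2\tau_j)^{2-\rho}\bar Y^\rho$. The level $j_n$ is independent of $\mathcal G_n$. Hence
$$\mathrm E_n\|g_n\|^2\le Cm\sum_j\frac{\tau_j^{2-\rho}}{p_jh_j^2}\le Cm\,\frac{\tau_0^{2-\rho}}{\beta^2}\sum_j2^{-(\rho-1)j}\le Cm\,n\varepsilon^2.$$

*Bias.* Each $D_j$ is 1-Lipschitz. Removing $v_n''$ from $y_n$ therefore changes $\mathrm E_ng_n$ by at most $C\beta^s\sum_jh_j^{-1}\le C\varepsilon$. After this removal, the mean of $g_n$ given $\mathcal G_n$ is $\sum_jS_j$, where
$$S_j=h_j^{-1}\mathrm E_\Delta\{\mathcal K(\Delta)D_j(Y(h_j\Delta))\}$$
and $\mathrm E_\Delta$ integrates over $\Delta$ only.

For all real $y,t$,
$$|D_j(y+t)-D_j(y)-D_j'(y)t|\le C\min\{|t|,t^2/\tau_j\}\le C|t|^\rho\tau_j^{1-\rho}.$$
Apply this with $y=Y(0)$ and $t=Y(h_j\Delta)-Y(0)$. By (B) and (6),
$$|t|\le Ch_j(\|G\|+L),\qquad \mathrm E_\Delta\mathcal K(\Delta)=0,\qquad \|h_j^{-1}\mathrm E_\Delta\{\mathcal K(\Delta)t\}-G\|\le CLh_j^{s-1}.$$
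Consequently,

$$\|S_j-D_j'(Y(0))G\|\le C(\|G\|+L)^\rho\Big(\frac{h_j}{\tau_j}\Big)^{\rho-1}+CLh_j^{s-1}D_j'(Y(0)). \tag{10}$$

Take $\mathrm E_n$ and sum over $j$. By (7), $(h_j/\tau_j)^{\rho-1}=\varepsilon2^{-(\rho-1)j}$, so the first terms on the right contribute at most $CA^\rho\varepsilon$.

The second term contributes at most $C\varepsilon$ for $j=0$. For $j\ge1$, the Cauchy–Schwarz and Markov inequalities give
$$\mathrm E_n\{LD_j'(Y(0))\}\le M\,\mathrm P\{\bar Y>\tau_j/4\mid\mathcal F_{n-1}\}^{1/2}\le Cm^{1/2}\tau_j^{-\rho/2}.$$
By (8), these terms contribute at most $Cm^{1/2}\varepsilon$ in total.

Finally, $\sum_jD_j'(Y(0))=\psi'(Y(0)/\tau_J)$, which equals one when $\bar Y\le\tau_J$. Hölder's inequality gives
$$\Big\|\mathrm E_n\Big\{G-\sum_jD_j'(Y(0))G\Big\}\Big\|\le CA\Big(\frac mn\Big)^{1-1/\rho}=CA\beta^{\rho-1}\varepsilon\,m^{1-1/\rho}\le Cm^{1/2}\varepsilon.$$
The last step uses $A\le C\ln(n+2)$ and $1-1/\rho\le1/2$.

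Thus $\|b_n\|\le C\varepsilon(A^\rho+m^{1/2})$. Since $A^4\le C(1+e_{n-1}^8)$, (9) follows. ∎

The next lemma does not use the particular form of $g_n$.

**Lemma 2.** *Assume (A)–(D) and $\alpha\mu\ge6$. Let $\varepsilon_n=n^{-\kappa}$ with any $\kappa\in(0,1/2)$. Run the last line of (5) with adapted vectors $g_n$ satisfying (9), where $\zeta_n\ge1$ is $\mathcal F_{n-1}$-measurable and $\mathrm E\zeta_n\le C$. Then conclusions 1 and 2 of Theorem 1 hold. If $\zeta_n\le C$ almost surely for all $n$, the bound in conclusion 3 holds too.*

*Proof. A smooth Lyapunov function.* For $\delta\in[0,1]$ put
$$U_\delta(z)=\Big(\sum_i(z_i^2+\delta^2\|z\|^2)^{r/2}\Big)^{2/r}.$$
On the unit sphere the inner sum is at least one. For $\delta>0$ its $k$-th partial derivative there is
$$rz_k(z_k^2+\delta^2)^{r/2-1}+r\delta^2z_k\sum_i(z_i^2+\delta^2)^{r/2-1}.$$
Since $r>1$, the first term extends continuously to $(z_k,\delta)\in[-1,1]\times[0,1]$. The second is at most $rq\delta^r$ in absolute value. Hence $U_\delta\to U_0$ and $\nabla U_\delta\to\nabla U_0$ uniformly on the sphere as $\delta\to0$.

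Condition (A) gives $(\nabla U_0(x-\theta),\nabla f(x))\ge\mu U_0(x-\theta)$. Also $\|\nabla f(x)\|\le M\|x-\theta\|$. By homogeneity we can fix $\delta>0$, depending only on $q,r,\mu,M$, such that $U=U_\delta$ satisfies

$$(\nabla U(x-\theta),\nabla f(x))\ge\tfrac\mu2U(x-\theta). \tag{11}$$

The function $U$ is homogeneous of degree two and smooth away from zero, so its gradient is globally Lipschitz. Moreover, $\|z\|^2\le U(z)\le C\|z\|^2$. As $U$ is nondecreasing in each $|z_i|$, projection onto a box containing $\theta$ does not increase $U(\cdot-\theta)$.

*One step.* Put $z_n=(\hat\theta_n-\theta)/\varepsilon_{n+1}$ and $\lambda_n=\varepsilon_n/\varepsilon_{n+1}\in[1,1+\frac1{2n}]$. Fix $n\ge n_0$ and write
$$z=z_{n-1},\qquad d=(\lambda_n-1)z-\frac{\alpha\lambda_n}{n\varepsilon_n}g_n,\qquad S=\zeta_n+e_{n-1}^8.$$
For a suitable constant $C_1$,
$$U(z_n)\le U(z+d)\le U(z)+T,\qquad T=(\nabla U(z),d)+C_1\|d\|^2.$$

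We have $\|z\|^2\le Cn^{2\kappa}\ln^2(n+2)\le Cn$. Hence (9) gives $\|d\|\le C$ and $\mathrm E_n\|d\|^2\le CS/n$. Euler's identity $(\nabla U(z),z)=2U(z)$, together with (9), (11) and $\alpha\mu\ge6$, yields
$$n\,\mathrm E_nT\le U(z)-3U(z)+C\sqrt{U(z)S}+CS\le-\tfrac32U(z)+CS.$$

Further, $e_{n-1}^8\le\eta_n\sqrt{U(z)}$ with $\eta_n=C\varepsilon_n\ln^7(n+2)\to0$. Thus, for all $n$ from some constant $n_1$ onward,

$$\mathrm E_nT\le\frac{-U(z)+C\zeta_n}{n},\qquad \mathrm E_nU(z_n)\le\Big(1-\frac1n\Big)U(z_{n-1})+\frac{C\zeta_n}{n}. \tag{12}$$

For $n\le n_1$ the vectors $z_n$ are bounded by a constant. These indices are covered in all three conclusions by enlarging $C$.

*Conclusion 1.* Taking expectations in (12) and using induction gives $\sup_n\mathrm EU(z_n)\le C$. It remains to note that $e_n^2\le\varepsilon_n^2U(z_n)$.

*Conclusion 2.* For $n\ge n_1$, (12) shows that
$$U(z_k)+C\,\mathrm E\Big\{\sum_{i=k+1}^{2n}\frac{\zeta_i}{i}\,\Big|\,\mathcal F_k\Big\},\qquad n\le k\le2n,$$
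is a nonnegative supermartingale. Its initial mean is bounded uniformly in $n$. The maximal inequality gives
$$\mathrm P\Big\{\max_{n\le k\le2n}e_k>t\Big\}\le C\varepsilon_n^2/t^2.$$
Sum this bound over the blocks starting at $n,2n,4n,\dots$

*Conclusion 3.* Suppose $\zeta_n\le C$. Put $N_n=\sqrt{1+U(z_n)}$, $N=N_{n-1}$ and $\xi=T/(2N)$. Concavity of the square root gives $N_n\le N+\xi$. Also $|\xi|\le C\|d\|\le C$, so $\exp\xi\le1+\xi+C\|d\|^2$.

By (12), and since $S\le C+\eta_nN$, we can enlarge $n_1$ so that
$$\mathrm E_n\exp\xi\le1+\frac{C-N/4}{n},\qquad n\ge n_1.$$
The function $(C+1-N/4)\exp N$ is bounded above. Therefore
$$\mathrm E_n\exp N_n\le\Big(1-\frac1n\Big)\exp N_{n-1}+\frac Cn.$$
It follows that $\sup_n\mathrm E\exp N_n\le C$. Since $e_n\le\varepsilon_nN_n$, Markov's inequality gives the claim. ∎

The exponent in (2) is less than $1/2$, so Lemmas 1 and 2 prove Theorem 1.

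## 6 Proof of Theorem 2

Fix $n$ and keep the notation $\varepsilon,\beta,\Gamma,\tau_0$ of (7). Let $c\in(0,1]$ be a sufficiently small constant. In this section $C$ depends on neither $n$ nor $c$.

Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(t)=t$ on $[-1,1]$, and put
$$\delta=c\varepsilon\beta=c\beta^s,\qquad \lambda(t)=\delta\varphi(t/\beta),\qquad I=\lfloor\log_2\tau_0\rfloor,\qquad \tau=2^I.$$

We use the Fourier transform $\widehat H(\xi)=\int e^{\mathrm i\xi y}H(y)\,dy$. Let $H$ be an even real Schwartz function such that $\widehat H$ has compact support and equals one near zero. For $u>0$ set
$$k_u(y)=-u^{-2}H'(y/u).$$
Then $\int k_u=0$, $\int yk_u(y)\,dy=1$ and $\widehat k_u(\xi)=\mathrm i\xi\widehat H(u\xi)$.

We first perturb the density of the observations by $\lambda(t)k_1$, using smooth random curves. Random lines then turn this perturbation into $\lambda(t)k_\tau$, which has the same mean but is harder to detect.

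**Step 1: smooth curves.** Let $p(y)=\frac2\pi(1+y^2)^{-2}$, let $P$ be its distribution function, and let $Z$ have density $p$. Then $\mathrm E|Z|^\rho<\infty$, and $H/p$ and $k_1/p$ are Schwartz functions.

Choose $\lambda_0>0$ with $\lambda_0|k_1|\le p/2$. For $|\lambda|\le\lambda_0$, the function $p+\lambda k_1$ is a positive density with distribution function $P-\lambda H$. Define $Q(z,\lambda)$ by
$$P(Q)-\lambda H(Q)=P(z).$$
Then $Q(z,0)=z$, the variable $Q(Z,\lambda)$ has density $p+\lambda k_1$, and
$$\partial_\lambda Q=\frac{(H/p)(Q)}{1+\lambda(k_1/p)(Q)}.$$
The right side, as a function of $(Q,\lambda)$, is bounded together with each of its partial derivatives. By induction, each $\partial_\lambda^iQ$ with $i\ge1$ is bounded uniformly in $z$ and $|\lambda|\le\lambda_0$.

For small $c$ we have $2|\lambda(t)|\le\lambda_0$. Since $\delta\le1$, the chain rule gives

$$|\partial_t^iQ(z,\pm2\lambda(t))|\le C\delta\beta^{-i},\qquad 1\le i\le\ell+1. \tag{13}$$

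**Step 2: a signed measure on lines.** Define $W(a,\gamma)$ by its two-dimensional Fourier transform
$$\widehat W(\xi,\omega)=\mathrm i\xi\big(\widehat H(\xi)-\widehat H(2\xi)\big)\varphi(\omega/\xi),$$
extended by zero at $\xi=0$. The difference in parentheses has compact support away from zero, so $\widehat W\in C_c^\infty(\mathbb R^2)$. This transform is purely imaginary and changes sign under $(\xi,\omega)\mapsto(-\xi,-\omega)$. Hence $W$ is a real odd Schwartz function.

For fixed $t$, the function $y\mapsto\int W(y-\gamma t,\gamma)\,d\gamma$ has Fourier transform $\widehat W(\xi,t\xi)$. Therefore
$$\int W(y-\gamma t,\gamma)\,d\gamma=\varphi(t)\big(k_1(y)-k_2(y)\big).$$

Put $W_u(a,\gamma)=\beta u^{-3}W(a/u,\beta\gamma/u)$. A change of variables gives
$$\int W_u(y-\gamma t,\gamma)\,d\gamma=\varphi(t/\beta)\big(k_u(y)-k_{2u}(y)\big),$$
$$\iint|W_u|\le\frac Cu,\qquad \iint(|a|^\rho+|\gamma|^\rho)|W_u|\le Cu^{\rho-1}\beta^{-\rho}.$$

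Let $\nu=\delta\sum_{i=0}^{I-1}W_{2^i}$, with $\nu=0$ if $I=0$. This function is odd. Telescoping gives, for all $t,y\in\mathbb R$,

$$\int\nu(y-\gamma t,\gamma)\,d\gamma=\lambda(t)\big(k_1(y)-k_\tau(y)\big). \tag{14}$$

Using $\tau\le\Gamma\beta$ and $\varepsilon\Gamma^{\rho-1}=1$, we also get

$$\iint|\nu|\le Cc,\qquad \iint(|a|^\rho+|\gamma|^\rho)|\nu|\le C\delta\tau^{\rho-1}\beta^{-\rho}\le Cc. \tag{15}$$

**Step 3: the two problems.** For $w=(z,\eta,a,\gamma)\in\mathbb R^4$, with $\operatorname{sign}0=0$, set
$$X(t,w)=Q\big(z,2\operatorname{sign}(\eta)\lambda(t)\big)+a+\gamma t,\qquad F(x,w)=\mu\|x\|^2+cX(x^{(1)},w).$$

Let $\mathrm P_w^\pm$ be the sum of four nonnegative measures:

- one half of the law of $(Z,\pm1,0,0)$;
- the measure on points $(0,0,a,\gamma)$ with density $|\nu|\mp\nu$;
- $\tau^{-\rho}/4$ times the law of $(0,0,\tau Z,0)$;
- the remaining mass, placed at $w=0$.

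The second measure has mass $\iint|\nu|$ for either sign, and this is at most $1/4$ for small $c$. The remaining mass is thus nonnegative and independent of the sign.

By Step 1 and (14), the law of $X(t,w)$ consists of this common atom at zero and the density

$$\pi_t^\pm(y)=\frac{p(y)}2+\int|\nu|(y-\gamma t,\gamma)\,d\gamma+\frac{p(y/\tau)}{4\tau^{1+\rho}}\pm\lambda(t)k_\tau(y). \tag{16}$$

Since the first two measures are nonnegative,

$$\pi_t^\pm(y)\ge\frac{p(y/\tau)}{4\tau^{1+\rho}}. \tag{17}$$

Both $p$ and $|\nu|$ are even, so $\mathrm E^\pm X(t,w)=\pm\lambda(t)$. The objective functions are therefore
$$f^\pm(x)=\mu\|x\|^2\pm c\lambda(x^{(1)}).$$

**Step 4: conditions (A)–(C).** We have $\delta\beta^{-2}\le c$. By (13), for small $c$ the Hessians of $F(\cdot,w)$ and $f^\pm$ are diagonal with entries in $[\mu,3\mu]$. This gives strong convexity and the first inequality in (B). Each $f^\pm$ is a sum of functions of single coordinates, so $(\nabla V,\nabla f^\pm)\ge r\mu V$. Thus (A) holds.

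For $s=2$, the second inequality in (B) follows from the first. For $s>2$, only the term $cQ$ has a Taylor remainder. By (13) and $\ell<s\le\ell+1$, this remainder is at most
$$Cc\delta\min\{(\|u\|/\beta)^\ell,(\|u\|/\beta)^{\ell+1}\}\le Cc^2\|u\|^s.$$
So (B) holds for small $c$.

On $[-\beta,\beta]$ we have $\lambda(t)=c\varepsilon t$. Since $\varepsilon\le\beta$, for $c^2\le2\mu$ the minimum points are
$$\theta^\pm=\mp\frac{c^2\varepsilon}{2\mu}(1,0,\dots,0)^{\mathrm T}.$$

For $|t|\le1$,
$$|X(t,w)|+|\partial_tX(t,w)|\le C+|z|+|a|+2|\gamma|.$$
The right side has $\rho$-th moment at most $C$. For the second measure this follows from (15). For the third, the weight $\tau^{-\rho}$ cancels the factor $\tau^\rho$. The left side of (C) is therefore at most $Cc^\rho$, and (C) holds for small $c$.

**Step 5: indistinguishability.** At any point $x$, the observation is a known one-to-one function of $X(t,w)$, where $t=x^{(1)}$. The Kullback–Leibler divergence between its two laws is at most their $\chi^2$ divergence. By (16), (17), $\tau\ge\tau_0/2$ and (7), the latter is at most
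$$\int\frac{(2\lambda(t)k_\tau(y))^2}{p(y/\tau)/(4\tau^{1+\rho})}\,dy=16\lambda(t)^2\tau^{\rho-2}\int\frac{(H')^2}{p}\le Cc^2\varepsilon^2\beta^2\tau_0^{\rho-2}=\frac{Cc^2}{n}.$$

This bound is uniform in $x$. By the chain rule, the divergence between the laws of the complete record of any procedure, including its random seed, is at most $Cc^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$.

Put $c_0=c^2/(2\mu)$. The events $B^\pm=\{\|\check\theta_n-\theta^\pm\|<c_0\varepsilon\}$ are disjoint, so
$$\mathrm P^+(B^+)+\mathrm P^-(B^-)\le\tfrac32.$$
At least one of these probabilities is at most $3/4$. This proves Theorem 2. ∎

## 7 Proof of Proposition 3

In this section put $\tau=n^{1/\rho}$ and $h=\tau^{(1-\rho)/s}$. Then
$$\tilde\varepsilon:=n^{-\kappa_0}=h^{s-1}=\tau^{1-\rho}/h.$$

*Part 1.* Let $\lambda(t)=ch^s\varphi(t/h)$ and $F(x,w)=\mu\|x\|^2+cw\lambda(x^{(1)})$. Take $w=+1$ in one problem and $w=-1$ in the other. The calculations of Step 4, with $h$ in place of $\beta$, give (A)–(C). The minimum points are $\mp\frac{c^2\tilde\varepsilon}{2\mu}(1,0,\dots,0)^{\mathrm T}$.

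Let the observation at $x$ be $\mu\|x\|^2+cX$, where $X\in\{0,\tau,-\tau\}$ is drawn afresh with
$$\mathrm P\{X=\pm\tau\}=\tfrac12\big(\tau^{-\rho}\pm w\lambda(x^{(1)})/\tau\big).$$
These probabilities are valid for small $c$, because $|\lambda|/\tau\le Cc\tau^{-\rho}$. We have $\mathrm EX=w\lambda(x^{(1)})$ and $\mathrm E|X|^\rho=1$. So the noise $c(X-\mathrm EX)$ satisfies (E′) when $2c\le\sigma$.

The $\chi^2$ divergence for one observation is at most $Cc^2\tau^{-\rho}=Cc^2/n$. The argument of Step 5 completes this part.

*Part 2.* Alternate the steps of (5) with those of a second recursion $\tilde\theta_n$, using the same boxes and step sizes. The second recursion observes $\tilde y_n$ at $\tilde\theta_{n-1}+h\tilde\Delta_n$, with a fresh perturbation, and uses
$$\tilde g_n=h^{-1}\mathcal K(\tilde\Delta_n)\psi_\tau(\tilde y_n).$$

Let $\mathrm E_n$ now condition on everything preceding this measurement. Under either noise assumption,
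$$\tilde m:=\mathrm E_n|\tilde y_n|^\rho\le C(1+\|\tilde\theta_{n-1}-\theta\|^4),\qquad \|\mathrm E_n\{\mathcal K(\tilde\Delta_n)\tilde v_n\}\|\le Ch^s.$$
Under (E), the second bound uses $\beta_n\le h$. Since $|y-\psi_\tau(y)|\le|y|^\rho\tau^{1-\rho}$, conditions (B) and (6) give
$$\|\mathrm E_n\tilde g_n-\nabla f(\tilde\theta_{n-1})\|\le C\tilde\varepsilon(1+\tilde m).$$
Also
$$\|\tilde g_n\|\le\frac{C\tau}{h}=Cn\tilde\varepsilon,\qquad \mathrm E_n\|\tilde g_n\|^2\le\frac{C\tilde m\tau^{2-\rho}}{h^2}=C\tilde m\,n\tilde\varepsilon^2.$$
Hence Lemma 2 applies to $\tilde\theta_n$ with exponent $\kappa_0$ and $\zeta_n=1$.

Return $\hat\theta_n$ if $\|\hat\theta_n-\tilde\theta_n\|\le2\tilde\varepsilon\ln n$, and return $\tilde\theta_n$ otherwise. The error is always at most $\|\tilde\theta_n-\theta\|+2\tilde\varepsilon\ln n$. This proves the bound under (E′).

Under the assumptions of Theorem 1, part 3, both recursions have exponential tail bounds. The second alternative then has probability at most $C/n$. By (D), it contributes at most $Cn^{-1}\ln^2(n+2)=O(n^{-2\kappa})$ to the mean-square error. The first alternative contributes $O(n^{-2\kappa})$ by Theorem 1. ∎
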